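\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proofof}[1]{\par\noindent\hspace{2em}{\itshape Proof of #1: }}{\hfill$\blacksquare$\par}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\capa}{cap}
\allowdisplaybreaks

\title{\LARGE \bf Exact Worst-Case Probability of Stability and Optimal Design\\ for Random Networks of Positive Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how likely a network of independent random positive linear systems is to be stable when only the mean gains of its links are known. If $M$ is the matrix of mean gains, the least possible probability of stability is exactly $\det(I-M)$ when the spectral radius of $M$ is below one, and zero otherwise. Using this formula, we show that distributionally robust chance-constrained design is equivalent, with no relaxation, to a geometric program of polynomial size. We also prove a dimension-free determinant bound for fluctuations around the mean system, valid for subsystems of any order. A viral spreading model serves as an example.
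\end{abstract}

\section{Introduction}

Deterministic questions about positive linear systems often have exact and tractable answers. Stability, induced gains, and robust stability all admit necessary and sufficient convex conditions~\cite{Briat,Rantzer,Colombino}, and the corresponding design problems reduce to geometric programs~\cite{OKL}. For interconnections, the basic result is the small-gain theorem: a network is stable if the matrix of its gains has spectral radius below one~\cite{DRW}.

Much less is known when the parameters are random and stability is required with a prescribed probability. Randomized methods~\cite{Tempo} need samples from the distribution, and the usual convex approximations of chance constraints~\cite{NS} are only sufficient. Neither tells the designer what can be guaranteed from moments and independence alone.

The work closest to ours is that of Ogura and Preciado~\cite{OP}, who posed the probabilistic analysis and design problems for networks of independent positive systems. They fix a diagonal Lyapunov function before the network is drawn and apply the matrix concentration inequality of~\cite{CR}. The resulting conditions are sufficient only. They require bounded uncertainty and a stability margin that grows with the size of the network. Sharper concentration inequalities~\cite{BBvH} can improve the second step of this method, but not the first. The spectral radius of nonsymmetric random matrices has also been bounded directly~\cite{BBK,BCG,HL,Han,MR}. Those bounds concern centered matrices, whereas the stability of a positive network depends first of all on its mean.

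In this paper, we solve the distributionally robust versions of both problems exactly. The starting point is a Markov inequality for the spectral radius $\rho$. If a nonnegative random matrix $\Gamma$ has independent rows and mean $M$ with $\rho(M)<1$, then
\[
P\bigl(\rho(\Gamma)<1\bigr)\ge\det(I-M),
\]
and for every such $M$ some distribution attains equality. This yields a probabilistic small-gain theorem that is necessary and sufficient on every graph, with an exact version for each higher moment. The determinant constraint in turn has a lossless representation as a geometric program. To exploit small fluctuations, we prove a second determinant inequality, centered at the mean system, in which the number of subsystems does not appear. To our knowledge, these results are new.

Several ideas in the proofs have precedents. For $\{0,1\}$-matrices, $\rho(\Gamma)<1$ means that a graph has no cycle, and the displayed inequality can then be deduced from Shearer's local lemma~\cite{Shearer}. Our extremal distribution rescales the random mapping used in Wilson's algorithm~\cite{Wilson}. With general weights, instability can occur although every single cycle has a small gain. We handle this by a convexity property of the truncated determinant, analogous to one known for symmetric matrices~\cite{Sverak}. The use of expected determinants to locate eigenvalues is familiar from~\cite{MSS}, and the use of their second moments from~\cite{BCG,HL,MR}.

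Section~\ref{sec:problem} states the two problems. Section~\ref{sec:analysis} treats stability analysis, Section~\ref{sec:design} treats design, and Section~\ref{sec:example} compares our conditions with those of~\cite{OP} on an epidemic model.

\subsection{Mathematical Preliminaries}

We write $[N]=\{1,\dots,N\}$. Inequalities between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order. The symbols $e_i$, $\mathbf 1$, and $J$ denote a standard unit vector, the all-ones vector, and the all-ones matrix. The spectral norm is $\|\cdot\|$, the maximum absolute row sum is $\|\cdot\|_\infty$, and $\|Z\|_{L^q}=E[\|Z\|^q]^{1/q}$. For a multi-index $\alpha$ we use the standard notation $|\alpha|$, $\alpha!$, and $x^\alpha$, and $[x^\alpha]f$ is the coefficient of $x^\alpha$ in $f$.

A square matrix $H$ with nonnegative off-diagonal entries is called Metzler. The largest real part of its eigenvalues is itself an eigenvalue, and the following are equivalent~\cite{BP}:
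\begin{enumerate}
\item[(a)] $H$ is Hurwitz;
\item[(b)] $Hv<0$ for some $v>0$;
\item[(c)] $-H$ has a nonnegative inverse;
\item[(d)] all leading principal minors of $-H$ are positive.
\end{enumerate}
For $M\ge0$, we have $\rho(M)<1$ if and only if $M-I$ is Hurwitz. We define
\[
D(M)=\begin{cases}\det(I-M)&\text{if }\rho(M)<1,\\0&\text{otherwise.}\end{cases}
\]
This function is continuous on nonnegative matrices. If $\rho(M)<1$, then
\begin{equation}\label{eq:loops}
D(M)=\exp\Bigl(-\sum_{k\ge1}\frac{\tr M^k}{k}\Bigr).
\end{equation}
Hence $0\le D\le1$, and $D$ is nonincreasing in every entry.

A monomial in positive variables is a product of real powers of them times a positive constant, and a posynomial is a sum of monomials. A geometric program minimizes a posynomial under constraints of the forms ``posynomial $\le$ monomial'' and ``monomial $=1$''. It is convex in the logarithms of the variables.

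\section{Problem Formulation}\label{sec:problem}

As in~\cite{OP}, we consider the subsystems
\[
\Sigma_i:\ \frac{dx_i}{dt}=A_{ii}x_i+\sum_{j\ne i}A_{ij}x_j,\qquad i\in[N],
\]
where the $n\times n$ matrices $A_{ij}$ are random and constant in time. Together they form the network $\Sigma: dx/dt=Ax$. We always assume that $\Sigma$ is positive, that is, $A$ is Metzler with probability one. Given $\lambda\ge0$, we call $\Sigma$ \emph{$\lambda$-stable} if $A+\lambda I$ is Hurwitz. We use the two independence assumptions of~\cite{OP}, the first of which implies the second:
\begin{enumerate}
\item[A1)] All $N^2$ blocks $A_{ij}$ are independent.
\item[A2)] The $N$ block rows of $A$ are independent.
\end{enumerate}

The network can be $\lambda$-stable only if every $A_{ii}+\lambda I$ is Hurwitz. In that case we define the \emph{gain matrix} $\Gamma$ by $\Gamma_{ii}=0$ and
\[
\Gamma_{ij}=\bigl\|(-A_{ii}-\lambda I)^{-1}A_{ij}\bigr\|_\infty,\qquad i\ne j.
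\]
The total gain of $\Sigma_i$ is $s_i=\sum_j\Gamma_{ij}$.

Fix $n$, a real number $q\ge1$, and an $N\times N$ matrix $M\ge0$ with zero diagonal. Let $\mathcal C_q(M)$ be the class of networks that satisfy A2), have every $A_{ii}+\lambda I$ Hurwitz with probability one, and obey
\[
E[s_i^{q-1}\Gamma_{ij}]\le M_{ij},\qquad i,j\in[N].
\]
The basic case $q=1$ prescribes only $E[\Gamma]\le M$. Larger $q$ describes lighter tails, since the $i$th row sum of $M$ bounds $E[s_i^q]$. Requiring the diagonal blocks to be stable loses no generality, because conditioning on this event preserves A2).

\begin{problem}[Stability analysis]\label{prb:analysis}
Compute
\[
p_q(M)=\inf_{\Sigma\in\mathcal C_q(M)}P(\Sigma\text{ is $\lambda$-stable}).
\]
\end{problem}

For design, we let the bound $M=M(r)$ depend on a vector $r$ of positive parameters. This vector has cost $f_0(r)$ and must lie in a given set $\mathcal R$.

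\begin{problem}[Optimal design]\label{prb:design}
Given $\epsilon\in(0,1)$, minimize $f_0(r)$ over $r\in\mathcal R$ subject to $p_q(M(r))\ge1-\epsilon$.
\end{problem}

\section{Stability Analysis}\label{sec:analysis}

We collect the statements in Subsection~\ref{sub:conditions} and prove them in Subsection~\ref{sub:proof}.

\subsection{Stability Conditions}\label{sub:conditions}

Our main theorem solves Problem~\ref{prb:analysis}.

\begin{theorem}\label{thm:main}
For all $n$, $q$, and $M$ as above,
\[
p_q(M)=D(M).
\]
The infimum is attained, even if the diagonal blocks are prescribed as $A_{ii}=-\delta_iI$ with arbitrary constants $\delta_i>\lambda$.
\end{theorem}

Thus a probability of stability of at least $1-\epsilon$ can be guaranteed if and only if $\rho(M)<1$ and $\det(I-M)\ge1-\epsilon$. By~\eqref{eq:loops}, the risk is set by the closed walks of $M$. In the extremal network constructed below, failure is marginal: $A+\lambda I$ has its rightmost eigenvalue at zero. This is inessential. Take the extremal network for $M/(1+\eta)^q$ and multiply its couplings by $1+\eta$. Then $A+\lambda I$ has a positive eigenvalue with probability tending to $1-D(M)$ as $\eta\downarrow0$.

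The stronger assumption A1) is worth at most a factor $e/(e-1)<1.59$ in the mean gains.

\begin{theorem}\label{thm:A1}
Let $p'(M)$ be the infimum of the probability of $\lambda$-stability over the members of $\mathcal C_1(M)$ that satisfy A1). Then
\[
D(M)\le p'(M)\le D\bigl((1-e^{-1})M\bigr).
\]
\end{theorem}

We next suppose that $E[A]$ and the size of the fluctuations are known, as in~\cite{OP}. Write
\begin{equation}\label{eq:channels}
A=E[A]+\sum_{k=1}^mB_k\Xi_k,
\end{equation}
where $B_k\in\mathbb R^{nN\times d}$ are deterministic and $\Xi_k\in\mathbb R^{d\times nN}$ are independent with mean zero. Under A1) or A2) we can take $d=n$, with one term for each block or block row. If the scalar rows of $A$ are independent, we can take $d=1$.

\begin{theorem}\label{thm:centered}
Let $q\ge2$ and $\|\Xi_k\|_{L^{qd}}<\infty$ for all $k$. Suppose that $E[A]+\lambda I$ is Hurwitz, and define
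\[
R=(-E[A]-\lambda I)^{-1},\qquad K_{kl}=\|\Xi_kRB_l\|_{L^{qd}}^2 .
\]
Put $c=e(q-1)$ if $d=1$, and $c=64qd^2$ otherwise. If $\rho(cK)<1$, then
\begin{equation}\label{eq:centered}
P(\Sigma\text{ is not $\lambda$-stable})\le\Bigl(\frac{D(cK)^{-1}-1}{e}\Bigr)^{q/2}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:reduce}
Under A1), let $V_{ij}\ge\|A_{ij}-E[A_{ij}]\|_{L^{qn}}^2$, and let $R_{jk}$ be the blocks of $R$. Then $K$ may be replaced by the $N\times N$ matrix
\[
\bar K_{ik}=\sum_jV_{ij}\|R_{jk}\|^2 .
\]
Indeed, $K\le WW'$, where $W_{(i,j),k}=V_{ij}\|R_{jk}\|^2$ and $W'_{k,(k',l)}$ is the indicator of $k=k'$. The matrices $WW'$ and $W'W=\bar K$ have the same nonzero eigenvalues.
\end{remark}

For $d=1$ and $q=2$, Theorem~\ref{thm:centered} uses only means and covariances. With independent entries it is exact to first order on every network.

\begin{proposition}\label{prop:sharp}
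Let $n=1$. Fix a Metzler mean $E[A]$ with $E[A]+\lambda I$ Hurwitz, and a matrix $V\ge0$ that vanishes at the off-diagonal zeros of $E[A]$. Consider the positive networks satisfying A1) with this mean and with entrywise variances at most $tV$. As $t\downarrow0$, the supremum of their probabilities of not being $\lambda$-stable is
\[
t\sum_{i,j}V_{ij}R_{ji}^2+o(t).
\]
The bound~\eqref{eq:centered}, with $q=2$ and variances $tV$, has the same expansion.
\end{proposition}

\subsection{Proof}\label{sub:proof}

We first recall the deterministic small-gain argument.

\begin{lemma}\label{lem:gain}
If every $A_{ii}+\lambda I$ is Hurwitz and $\rho(\Gamma)<1$, then $\Sigma$ is $\lambda$-stable. Moreover, for any $\Gamma\ge0$ with zero diagonal and any $\delta_i>\lambda$, the network
\begin{equation}\label{eq:realize}
A_{ii}=-\delta_iI,\qquad A_{ij}=(\delta_i-\lambda)\Gamma_{ij}I\quad(i\ne j)
\end{equation}
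has gain matrix $\Gamma$, and it is $\lambda$-stable if and only if $\rho(\Gamma)<1$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be block diagonal with blocks $-A_{ii}-\lambda I$, and write $-A-\lambda I=\Lambda(I-T)$. Both $\Lambda^{-1}$ and $T$ are nonnegative. If $\Gamma v<v$ with $v>0$, then $T(v\otimes\mathbf 1)\le(\Gamma v)\otimes\mathbf 1<v\otimes\mathbf 1$. Hence $(I-T)^{-1}\Lambda^{-1}\ge0$, and (c) applies. For~\eqref{eq:realize} we have $A+\lambda I=(\diag(\delta_i-\lambda)(\Gamma-I))\otimes I$, and the claim follows from (b).
\end{proof}

The function $D$ is not convex, but it has the following property, on which the main theorem rests.

\begin{lemma}\label{lem:convex}
On nonnegative matrices, $D$ is a convex function of each row when the other rows are fixed.
\end{lemma}

\begin{proof}
After relabeling, consider the last row of $M$. Let $M'$ be the leading principal submatrix of order $N-1$. If $\rho(M')\ge1$, then $D(M)=0$ for every value of the last row. Otherwise, the first $N-1$ leading principal minors of $I-M$ are positive. By (d), $\rho(M)<1$ is then equivalent to $\det(I-M)>0$. Therefore $D(M)=\max\{\det(I-M),0\}$, and the determinant is affine in the last row.
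\end{proof}

Call a $\{0,1\}$-matrix $F$ a \emph{selection} if each row has at most one nonzero entry. We say that $i$ selects $j$ when $F_{ij}=1$.

\begin{proposition}\label{prop:markov}
If a nonnegative random matrix $\Gamma$ has independent rows and finite mean, then
\[
P(\rho(\Gamma)<1)\ge D(E[\Gamma]).
\]
Equality holds if $\Gamma$ is always a selection and $\rho(E[\Gamma])<1$.
\end{proposition}

\begin{proof}
The indicator of $\rho(\Gamma)<1$ is at least $D(\Gamma)$. By independence and Lemma~\ref{lem:convex}, Jensen's inequality can be applied to one row at a time. This gives $E[D(\Gamma)]\ge D(E[\Gamma])$.

Now let $F$ be a selection. If its graph has no cycle, then $F$ is nilpotent and $\det(I-F)=1$. Otherwise, the indicator vector of a cycle is a left eigenvector for the eigenvalue $1$, so $\rho(F)=1$ and $\det(I-F)=0$. Thus $\det(I-F)$ is the indicator of $\rho(F)<1$. When the rows are independent, its expectation is $\det(I-E[F])$ by multilinearity.
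\end{proof}

\begin{proofof}{Theorem~\ref{thm:main}}
Let $\Sigma\in\mathcal C_q(M)$ and put $\tilde\Gamma_{ij}=s_i^{q-1}\Gamma_{ij}$. If $\rho(\Gamma)\ge1$, there is a nonzero $x\ge0$ with $x\le\Gamma x$. H\"older's inequality gives
\[
x_i^q\le\Bigl(\sum_j\Gamma_{ij}x_j\Bigr)^q\le\sum_j\tilde\Gamma_{ij}x_j^q,
\]
so $\rho(\tilde\Gamma)\ge1$. By Lemma~\ref{lem:gain}, $\rho(\tilde\Gamma)<1$ therefore implies $\lambda$-stability. The rows of $\tilde\Gamma$ are independent and $E[\tilde\Gamma]\le M$. Proposition~\ref{prop:markov} yields $p_q(M)\ge D(M)$.

For the converse, suppose first that $\rho(M)<1$, and choose $v>0$ with $Mv<v$. The matrix
\begin{equation}\label{eq:pi}
\pi_{ij}=M_{ij}v_j/v_i
\end{equation}
is similar to $M$ and has row sums below one. Independently for each $i$, let $i$ select $j$ with probability $\pi_{ij}$, and nothing with the remaining probability. Let $F$ be this selection, and set
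\begin{equation}\label{eq:extremal}
\Gamma_{ij}=(v_i/v_j)^{1/q}F_{ij}.
\end{equation}
Then $\tilde\Gamma_{ij}=(v_i/v_j)F_{ij}$ has mean $M_{ij}$, so the network~\eqref{eq:realize} belongs to $\mathcal C_q(M)$. Since $\Gamma$ is similar to $F$, this network is $\lambda$-stable with probability $D(\pi)=D(M)$.

If $\rho(M)\ge1$, take a nonzero $v\ge0$ with $Mv=\rho(M)v$. Let each $i$ in the support of $v$ independently select $j$ with probability $M_{ij}v_j/(\rho(M)v_i)$. These probabilities sum to one over the support, so there is always a cycle. Define $\Gamma$ by~\eqref{eq:extremal} on the support and by zero elsewhere. The network~\eqref{eq:realize} belongs to $\mathcal C_q(M)$ and is never $\lambda$-stable.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:A1}}
The lower bound follows from Theorem~\ref{thm:main}. If $\rho(M)\ge1$, the deterministic choice $\Gamma=M$ in~\eqref{eq:realize} gives $p'(M)=0$.

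Otherwise, define $v$ and $\pi$ as in~\eqref{eq:pi}. Let $Z_{ij}$ be independent Poisson variables with means $\pi_{ij}$, and put $\Gamma_{ij}=(v_i/v_j)Z_{ij}$. The network~\eqref{eq:realize} satisfies A1), and $E[\Gamma]=M$. For each nonzero row of $Z$, let $i$ independently select $j$ with probability proportional to $Z_{ij}$. This gives a selection $F\le Z$ with independent rows. If $\sigma_i=\sum_j\pi_{ij}$ is nonzero, then
\[
E[F_{ij}]=\pi_{ij}\frac{1-e^{-\sigma_i}}{\sigma_i}.
\]
As $\sigma_i<1$, we have $(1-e^{-1})\pi\le E[F]\le\pi$. Since $\rho(\Gamma)=\rho(Z)\ge\rho(F)$, the probability of $\lambda$-stability is at most $D(E[F])\le D((1-e^{-1})M)$.
\end{proofof}

For Theorem~\ref{thm:centered} we need three known results.

\begin{proposition}\label{prop:known}
The following statements hold.
\begin{enumerate}
\item (Rio~\cite[Prop.~2.1]{Rio}) If $q\ge2$ and real random variables $X,X'\in L^q$ satisfy $E[X'\mid X]=0$, then
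\[
\|X+X'\|_{L^q}^2\le\|X\|_{L^q}^2+(q-1)\|X'\|_{L^q}^2 .
\]
\item (The van der Waerden bound, in the form of~\cite{Gurvits}) Every nonnegative $h\times h$ matrix $W$ satisfies
\[
\inf_{u>0}\prod_{i=1}^h\frac{(Wu)_i}{u_i}\le\frac{h^h}{h!}\per W .
\]
\item (MacMahon's master theorem~\cite{MacMahon}) Define $G_\beta(K)=[x^\beta]\prod_k(Kx)_k^{\beta_k}$ for multi-indices $\beta$. If $K\ge0$ and $\rho(K)<1$, then $\sum_\beta G_\beta(K)=D(K)^{-1}$.
\end{enumerate}
\end{proposition}

We use the second statement in the following form.

\begin{lemma}\label{lem:cap}
Let $\gamma\ne0$ be a multi-index, and let $f$ be a product of $|\gamma|$ linear forms with nonnegative coefficients. Then
\[
\inf_{x>0}f(x)/x^\gamma\le e^{|\gamma|-1}[x^\gamma]f .
\]
\end{lemma}

\begin{proof}
Let $x_k\downarrow0$ when $\gamma_k=0$. Otherwise, substitute for $x_k$ the average of $\gamma_k$ new positive variables. Call the $h=|\gamma|$ new variables $u$. Then $f(x)=\prod_i(Wu)_i$ for some $W\ge0$, and $x^\gamma\ge\prod_iu_i$ by the arithmetic--geometric mean inequality. The coefficient of $\prod_iu_i$ in $f$ is
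\[
\per W=([x^\gamma]f)\prod_{k:\gamma_k>0}\frac{\gamma_k!}{\gamma_k^{\gamma_k}}\le[x^\gamma]f .
\]
It remains to use Proposition~\ref{prop:known} and $h^h/h!\le e^{h-1}$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:centered}}
Let $Y$ have the $d\times d$ blocks $Y_{kl}=\Xi_kRB_l$. Its block rows are independent and centered. Put $H(t)=(1-t)E[A]+tA+\lambda I$. By~\eqref{eq:channels} and Sylvester's identity,
\begin{equation}\label{eq:sylvester}
\det(-H(t))=\det(-H(0))\det(I-tY).
\end{equation}

\emph{Step 1: Principal minors.} For $S\subset[m]\times[d]$, let $Y_S$ be the corresponding principal submatrix. Let $\nu_k=\nu_k(S)$ be the number of its rows in block $k$. Fix $x\in\mathbb R^m$ with $x>0$. Multiplying the columns in block $l$ by $\sqrt{x_l}$ and applying Hadamard's inequality, we get
\[
(\det Y_S)^2\,x^\nu\le\prod_k\Bigl(\sum_l\|Y_{kl}\|^2x_l\Bigr)^{\nu_k}.
\]
The factors are independent. Since $\nu_k\le d$, Minkowski's inequality bounds the $L^{q/2}$ norm of the $k$th factor by $(Kx)_k^{\nu_k}$. Hence
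\begin{equation}\label{eq:minor}
\|\det Y_S\|_{L^q}^2\le\capa_K(\nu(S)),
\end{equation}
where, for a real vector $\beta\ge0$, we define
\[
\capa_K(\beta)=\inf_{x>0}\prod_{k:\beta_k>0}\Bigl(\frac{(Kx)_k}{x_k}\Bigr)^{\beta_k}.
\]

\emph{Step 2: Decomposition.} Let $E_k$ denote expectation over $\Xi_k$ alone. For $T\subset[m]$, put $\Pi_T=\prod_{k\in T}(1-E_k)\prod_{k\notin T}E_k$. Apply Rio's inequality to the splitting $g=E_kg+(1-E_k)g$, successively for $k=1,\dots,m$. For every function $g\in L^q$ of $\Xi_1,\dots,\Xi_m$, this gives
\begin{equation}\label{eq:rio}
\|g\|_{L^q}^2\le\sum_T(q-1)^{|T|}\|\Pi_Tg\|_{L^q}^2 .
\end{equation}
If $\nu_k(S)=0$, then $\det Y_S$ does not depend on $\Xi_k$. If $\nu_k(S)=1$, then it is linear in $\Xi_k$. Therefore $\Pi_T\det Y_S=0$ unless
\begin{equation}\label{eq:admissible}
\nu_k(S)\ge1\ \ (k\in T),\qquad\nu_k(S)\ne1\ \ (k\notin T).
\end{equation}

\emph{Step 3: The case $d=1$.} The matrices
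\[
H_j=E[A\mid\Xi_1,\dots,\Xi_j]+\lambda I,\qquad 0\le j\le m,
\]
are Metzler. Put $Z_j=\det(-H_j)/\det(-H_0)$. Since $Z_m=\det(I-Y)$ is affine in each $\Xi_k$, the sequence $(Z_j)$ is a martingale with $Z_0=1$.

Suppose that $\Sigma$ is not $\lambda$-stable, and let $H_j$ be the first of these matrices that is not Hurwitz. The segment from $H_{j-1}$ to $H_j$ consists of Metzler matrices. By continuity of the rightmost eigenvalue, which is real, it contains a singular matrix. The determinant is affine on this segment, because $H_j-H_{j-1}$ has rank at most one. As $Z_{j-1}>0$, we obtain $Z_j\le0$. By Doob's maximal inequality, the failure probability is thus at most $\|Z_m-1\|_{L^q}^q$.

Now $Z_m-1=\sum_{S\ne\emptyset}(-1)^{|S|}\det Y_S$, and $\Pi_T\det Y_S$ equals $\det Y_S$ if $T=S$ and zero otherwise. By~\eqref{eq:minor}, \eqref{eq:rio}, and Lemma~\ref{lem:cap},
\[
\|Z_m-1\|_{L^q}^2\le\frac1e\sum_{\beta\in\{0,1\}^m\setminus\{0\}}G_\beta\bigl(e(q-1)K\bigr).
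\]
MacMahon's theorem now gives~\eqref{eq:centered}.

\emph{Step 4: General $d$.} Put $\phi_j=\sum_{|S|=j}\det Y_S$. If $\Sigma$ is not $\lambda$-stable, the Metzler matrix $H(t)$ is singular for some $t\in(0,1]$. By~\eqref{eq:sylvester}, $1+\sum_{j\ge1}(-t)^j\phi_j=0$, so $\sum_{j\ge1}|\phi_j|\ge1$. The inequalities of Markov, Minkowski, and Cauchy--Schwarz bound the probability of this event by $\Theta^{q/2}$, where
\[
\Theta=\sum_{j\ge1}2^j\|\phi_j\|_{L^q}^2 .
\]

Apply~\eqref{eq:rio} to each $\phi_j$. The operator $\Pi_T$ has norm at most $2^{|T|}$ on $L^q$. Using the triangle inequality and expanding the square, we obtain from~\eqref{eq:minor}
\[
\Theta\le\sum_{S,S'\ne\emptyset}\ \sum_T2^{|\alpha|/2}(4q-4)^{|T|}\capa_K(\alpha/2).
\]
Here $\alpha=\nu(S)+\nu(S')$, and $T$ satisfies~\eqref{eq:admissible} for both $S$ and $S'$. We have also used
\[
\capa_K(\nu)\capa_K(\nu')\le\capa_K\bigl((\nu+\nu')/2\bigr)^2,
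\]
which follows by using the same $x$ in both infima.

If such a $T$ exists, then no entry of $\alpha$ equals one, and $T$ lies in the support of $\alpha$. This support has at most $|\alpha|/2$ elements, so $\sum_T(4q-4)^{|T|}\le(4q)^{|\alpha|/2}$. The number of pairs $(S,S')$ with a given $\alpha$ is at most $\prod_k\binom{2d}{\alpha_k}\le(2d)^{|\alpha|}/\alpha!$. With $K'=32qd^2K$, it follows that
\begin{equation}\label{eq:theta}
\Theta\le\sum_{\substack{\alpha\ne0\\ \alpha_k\ne1\text{ for all }k}}\frac{\capa_{K'}(\alpha/2)}{\alpha!}.
\end{equation}

To remove the half-integer exponents, let $O$ be the set of $k$ with $\alpha_k$ odd, and let $\gamma=\lceil\alpha/2\rceil$. Since $\sqrt y\le(1+y)/2$, we have $\capa_{K'}(\alpha/2)\le\inf_{x>0}f(x)/x^\gamma$ with
\[
f(x)=\prod_k(K'x)_k^{\lfloor\alpha_k/2\rfloor}\prod_{k\in O}\frac{x_k+(K'x)_k}{2}.
\]
Applying Lemma~\ref{lem:cap} and expanding the last product yields
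\[
\capa_{K'}(\alpha/2)\le e^{|\gamma|-1}2^{-|O|}\sum_{\lfloor\alpha/2\rfloor\le\beta\le\gamma}G_\beta(K').
\]

Insert this in~\eqref{eq:theta} and collect the terms with a given $\beta$, which is necessarily nonzero. If $\beta_k=0$, then $\alpha_k=0$. Otherwise, $\alpha_k\in\{2\beta_k-1,2\beta_k,2\beta_k+1\}\setminus\{1\}$. The choice $\alpha_k=a$ contributes the factor
\[
\omega(a)=e^{\lceil a/2\rceil}\,2^{-(a\bmod2)}/a!,
\]
which decreases for $a\ge2$. Since $\omega(2)+\omega(3)=e/2+e^2/12<2$ and $3\omega(3)<2$, these factors sum to less than $2$ in each coordinate. Therefore
\[
\Theta\le\frac1e\sum_{\beta\ne0}2^{|\beta|}G_\beta(K')=\frac{D(2K')^{-1}-1}{e}.
\]
As $2K'=cK$, this proves~\eqref{eq:centered}.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:sharp}}
Let $\bar K$ be formed from $V$ as in Remark~\ref{rem:reduce}. By~\eqref{eq:loops}, the bound~\eqref{eq:centered} equals $t\tr\bar K+O(t^2)$, and $\tr\bar K=\sum_{i,j}V_{ij}R_{ji}^2$.

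For the lower bound, fix $\eta>0$. Whenever $V_{ij}R_{ji}>0$, put $h_{ij}=(1+\eta)/R_{ji}$. Let $A_{ij}-E[A_{ij}]$ equal $h_{ij}$ with probability $tV_{ij}/(tV_{ij}+h_{ij}^2)$, and $-tV_{ij}/h_{ij}$ otherwise. This variable has mean zero and variance $tV_{ij}$. Keep the remaining entries at their means. For small $t$ the network is positive.

Suppose that only the entry $(i,j)$ takes its upper value. Then $\det(-A-\lambda I)\det R$ tends to $1-h_{ij}R_{ji}=-\eta$, so $\lambda$-stability fails for small $t$. These events are disjoint, and their total probability is $t\tr\bar K/(1+\eta)^2+O(t^2)$. Since $\eta$ is arbitrary, the claim follows.
\end{proofof}

\section{Optimal Design}\label{sec:design}

We now solve Problem~\ref{prb:design} under the following assumptions, which parallel those of~\cite{OP}:
\begin{enumerate}
\item[B1)] Each entry of $M(r)$ is a posynomial or identically zero.
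\item[B2)] The cost $f_0$ is a posynomial, and $\mathcal R$ is described by the constraints of a geometric program.
\end{enumerate}

Let $\mathcal F\subset[N]^2$ be the fill-in pattern of Gaussian elimination for $M(r)$. It is the smallest set that contains the positions of the nonzero entries, and contains $(i,j)$ whenever it contains $(i,k)$ and $(k,j)$ for some $k<\min(i,j)$. We introduce positive variables $p_1,\dots,p_N$ and $X_{ij}$ for $(i,j)\in\mathcal F$. Outside $\mathcal F$ we set $X_{ij}=0$.

\begin{theorem}\label{thm:design}
Assume B1) and B2). A parameter $r$ is feasible for Problem~\ref{prb:design} if and only if it extends to a feasible point of the geometric program
\begin{subequations}\label{eq:gp}
\begin{align}
\min_{r\in\mathcal R,\,p,\,X}\ &f_0(r)\\
\text{s.t.}\quad&M_{ij}(r)+\sum_{k<\min(i,j)}\frac{X_{ik}X_{kj}}{p_k}\le X_{ij},\label{eq:gp1}\\
&p_i+X_{ii}\le1,\label{eq:gp2}\\
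&1-\epsilon\le p_1\cdots p_N,\label{eq:gp3}
\end{align}
\end{subequations}
where $(i,j)\in\mathcal F$ in~\eqref{eq:gp1} and $i\in[N]$ in~\eqref{eq:gp2}. In particular, the two problems have the same optimal value and the same optimal parameters.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we must show that the constraints are solvable in $p$ and $X$ exactly when $D(M)\ge1-\epsilon$.

Suppose they are solvable. Outside $\mathcal F$, inequality~\eqref{eq:gp1} also holds, since both sides vanish. Let $Q=\diag(p_i)$, and let $L$ and $U$ be the strictly lower and upper triangular parts of $X$. Define $\hat M$ by
\begin{equation}\label{eq:lu}
I-\hat M=(Q-L)Q^{-1}(Q-U).
\end{equation}
Then $\hat M=I-Q+L+U-LQ^{-1}U$, so~\eqref{eq:gp1} and~\eqref{eq:gp2} give $\hat M\ge M\ge0$. Each factor in~\eqref{eq:lu} has a nonnegative inverse, and hence $\rho(\hat M)<1$. Therefore $D(M)\ge D(\hat M)=p_1\cdots p_N\ge1-\epsilon$.

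Conversely, suppose that $D(M)\ge1-\epsilon$. The leading principal minors of $I-M$ are positive, so $I-M$ has a factorization of the form~\eqref{eq:lu} with positive pivots $p_i$. Their product is $D(M)$, which gives~\eqref{eq:gp3}. Put $X=I-Q+L+U$. Then~\eqref{eq:gp1} and~\eqref{eq:gp2} hold with equality for all indices. Induction on $\min(i,j)$ shows that $X_{ij}$ is positive on $\mathcal F$ and zero elsewhere.
\end{proof}

The program adds at most $N^2+N$ variables and $O(N^3)$ monomials to the data. For $q=1$, its solution is also feasible for the version of the problem restricted to A1). By Theorem~\ref{thm:A1}, it costs no more than the best design under A1) for the mean gains $\frac{e}{e-1}M(r)$.

\begin{remark}
Theorem~\ref{thm:centered} also leads to a geometric program, now as a sufficient condition. Assume A1). As in~\cite{OP}, let $E[A]=A_+-A_-$, where $A_+$ has posynomial or zero entries and $A_-$ is diagonal with monomial entries. Let the $V_{ij}$ of Remark~\ref{rem:reduce} be posynomials or zero. Introduce a matrix variable $\hat R>0$ with
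\[
I+(A_++\lambda I)\hat R\le A_-\hat R .
\]
Then $E[A]+\lambda I$ is Hurwitz by (b), and $0\le R\le\hat R$. Using the Frobenius norm, the posynomials $\hat K_{ik}=\sum_jV_{ij}\|\hat R_{jk}\|_F^2$ bound $\bar K_{ik}$. It therefore suffices to impose~\eqref{eq:gp1}--\eqref{eq:gp3} with $c\hat K$ in place of $M$ and $(1+e\epsilon^{2/q})^{-1}$ in place of $1-\epsilon$.
\end{remark}

\section{Numerical Example}\label{sec:example}

We consider the linearized susceptible-infected-susceptible model~\cite{VM},
\[
\frac{dx_i}{dt}=-\delta_ix_i+\sum_{j\ne i}\beta_{ij}x_j,
\]
with recovery rates $\delta_i>0$ and random transmission rates $\beta_{ij}\ge0$. We take $\lambda=0$, so that $\Gamma_{ij}=\beta_{ij}/\delta_i$. All numbers below are evaluations of closed formulas.

\subsection{Stability Analysis}

Let $\delta_i=\delta$, and let the $\beta_{ij}$ be independent Bernoulli variables with mean $\theta\in(0,1)$. Put $\ell=\log(N/\epsilon)$. The matrix inequalities of~\cite[Thm.~3.1]{OP} require a matrix $Q=\diag(p_i)$ with $p_i>0$ and a number $a$ such that
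\begin{equation}\label{eq:old}
E[A]^\top Q+QE[A]+aI\preceq0 .
\end{equation}
Their principal minors of order two further require, for all $i$,
\[
a>p_i\max\Bigl\{\tfrac23\ell(1-\theta),\ \sqrt{2\ell(N-1)\theta(1-\theta)}\Bigr\}.
\]

First take a sparse network, with $\theta=\mu/(N-1)$ and $\mu$ fixed. The diagonal of~\eqref{eq:old} forces $\delta>\ell(1-\theta)/3$, which diverges with $N$. For $\delta>\mu$, Theorem~\ref{thm:main} gives stability with probability at least
\[
\Bigl(1-\frac\mu\delta\Bigr)\Bigl(1+\frac{\mu}{\delta(N-1)}\Bigr)^{N-1}\ge1-\frac{\mu^2}{\delta^2}.
\]
Thus $\delta=\mu/\sqrt\epsilon$ suffices for every $N$. It also suffices for every other distribution with independent rows and the same mean.

Next take a dense network, with $\theta=1/2$, and write $\delta=(N-1)/2+h$ with margin $h>0$. Testing~\eqref{eq:old} on the vector $\mathbf 1$ forces $h>\sqrt{\ell(N-1)/8}$. In Remark~\ref{rem:reduce} we can take $V=J/4$. The matrix $R$ is symmetric, with the simple eigenvalue $1/h$ and all other eigenvalues equal to $1/(h+N/2)$. By symmetry among the nodes, $\bar K=\kappa J/N$, where
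\[
\kappa=\frac{\tr R^2}{4}\le\frac1{4h^2}+\frac1N .
\]
When $e(q-1)\kappa<1$, the failure probability is therefore at most
\[
\Bigl(\frac{(q-1)\kappa}{1-e(q-1)\kappa}\Bigr)^{q/2}.
\]
For $N=200$ and $\epsilon=0.2$, the choice $q=2$ certifies $h=1.5$, whereas~\eqref{eq:old} needs $h>13.1$. The choice $q=1+1/(2e\kappa)$ shows that the margin $h=\sqrt{2e\log(1/\epsilon)}$ suffices for all $\epsilon\le1/2$ and all $N\ge8e\log(1/\epsilon)$.

The improvement is not uniform over all networks. The bound~\eqref{eq:centered} accumulates the contributions of all cycles, so it can be weaker than that of~\cite{OP} when the noise is small and short cycles are very numerous.

\subsection{Network Design}

Suppose that only the means of the $\beta_{ij}$ are known, and minimize $\sum_i\delta_i$ in Problem~\ref{prb:design} with $q=1$. Here $M_{ij}=E[\beta_{ij}]/\delta_i$, so Theorem~\ref{thm:design} applies. Assume that every node lies on a cycle. Differentiating $\log\det(I-M)$ with respect to $\log\delta_i$ shows that the optimum satisfies
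\[
\delta_i\ \propto\ \bigl[(I-M)^{-1}\bigr]_{ii}-1 .
\]
Each node thus receives resources in proportion to the weight of the closed walks based at it.

To see the effect, compare a directed ring with $N/2$ disjoint cycles of length two, all links having mean rate $b$. The two mean networks have the same degrees and the same spectral radius. By convexity and symmetry, the optimal rates are, respectively,
\[
\delta_i=b\,\epsilon^{-1/N}\quad\text{and}\quad\delta_i=b\bigl(1-(1-\epsilon)^{2/N}\bigr)^{-1/2}.
\]
For $N=200$ and $\epsilon=0.2$, these are about $1.008\,b$ and $21.2\,b$. No cheaper design can guarantee the required reliability from the same information.

\section{Conclusion}

We have shown that the worst-case probability of stability of a network of independent positive systems is a determinant of its mean gains, and that the associated design problem is exactly a geometric program. We have also obtained a dimension-free bound for fluctuations around the mean system. For independent links, the worst case has been located within a factor $e/(e-1)$ in the gains; we have not determined its exact value.

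\begin{thebibliography}{99}

\bibitem{Briat} C.~Briat, ``Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$-gain and $L_\infty$-gain characterization,'' \emph{Int. J. Robust Nonlinear Control}, vol.~23, 2013.

\bibitem{Rantzer} A.~Rantzer, ``Scalable control of positive systems,'' \emph{Eur. J. Control}, vol.~24, 2015.

\bibitem{Colombino} M.~Colombino and R.~S. Smith, ``A convex characterization of robust stability for positive and positively dominated linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.

\bibitem{OKL} M.~Ogura, M.~Kishida, and J.~Lam, ``Geometric programming for optimal positive linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.

\bibitem{DRW} S.~Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth, ``An ISS small gain theorem for general networks,'' \emph{Math. Control Signals Systems}, vol.~19, 2007.

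\bibitem{Tempo} R.~Tempo, G.~Calafiore, and F.~Dabbene, \emph{Randomized Algorithms for Analysis and Control of Uncertain Systems}, 2nd~ed. Springer, 2013.

\bibitem{NS} A.~Nemirovski and A.~Shapiro, ``Convex approximations of chance constrained programs,'' \emph{SIAM J. Optim.}, vol.~17, 2006.

\bibitem{OP} M.~Ogura and V.~M. Preciado, ``Optimal design of networks of positive linear systems under stochastic uncertainty,'' arXiv:1509.08568, 2015.

\bibitem{CR} F.~Chung and M.~Radcliffe, ``On the spectra of general random graphs,'' \emph{Electron. J. Combin.}, vol.~18, 2011.

\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol.~234, 2023.

\bibitem{BBK} F.~Benaych-Georges, C.~Bordenave, and A.~Knowles, ``Spectral radii of sparse random matrices,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~56, 2020.

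\bibitem{BCG} C.~Bordenave, D.~Chafa\"{\i}, and D.~Garc\'{\i}a-Zelada, ``Convergence of the spectral radius of a random matrix through its characteristic polynomial,'' \emph{Probab. Theory Related Fields}, vol.~182, 2022.

\bibitem{HL} W.~Hachem and M.~Louvaris, ``On the spectral radius and the characteristic polynomial of a random matrix with independent elements and a variance profile,'' arXiv:2501.03657, 2025.

\bibitem{Han} Y.~Han, ``Spectral radius concentration for inhomogeneous random matrices with independent entries,'' arXiv:2501.01079, 2025.

\bibitem{MR} S.~Mohanty and A.~Rajaraman, ``Eigenvalue bounds for random matrices via zerofreeness,'' arXiv:2509.25471, 2025.

\bibitem{Shearer} J.~B. Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol.~5, 1985.

\bibitem{Wilson} D.~B. Wilson, ``Generating random spanning trees more quickly than the cover time,'' in \emph{Proc. 28th ACM Symp. Theory of Computing}, 1996.

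\bibitem{Sverak} V.~\v{S}ver\'ak, ``New examples of quasiconvex functions,'' \emph{Arch. Rational Mech. Anal.}, vol.~119, 1992.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. of Math.}, vol.~182, 2015.

\bibitem{BP} A.~Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{Rio} E.~Rio, ``Moment inequalities for sums of dependent random variables under projective conditions,'' \emph{J. Theoret. Probab.}, vol.~22, 2009.

\bibitem{Gurvits} L.~Gurvits, ``Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all,'' \emph{Electron. J. Combin.}, vol.~15, 2008.

\bibitem{MacMahon} P.~A. MacMahon, \emph{Combinatory Analysis}, vol.~1. Cambridge University Press, 1915.

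\bibitem{VM} P.~Van Mieghem, J.~Omic, and R.~Kooij, ``Virus spread in networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~17, 2009.

\end{thebibliography}

\end{document}
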